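# When Does Raising the Loss Penalty Remove Simultaneous Charging and Discharging? A Network Dichotomy for Multi-period OPF

Claude

*Autonomous unpublished manuscript*

*Abstract*—In multi-period optimal power flow (OPF), storage complementarity constraints are often dropped, and a penalty on storage losses is raised until a condition on the locational marginal prices (LMPs) excludes simultaneous charging and discharging (SCD). The LMPs, however, respond to the penalty. For the DC model, we determine exactly the networks and storage sites on which raising it is safe. If the storage buses are joined by bridges, a larger penalty never destroys the condition, and for linear costs the critical coefficient is computable in polynomial time. In every other case, two identical storages, one generator and one congested line suffice for the penalty to create SCD in a model that is exact without it. Exactness can then be lost and regained exponentially many times as the coefficient grows, and deciding whether any coefficient works is NP-hard. A three-bus case shows the effect with ordinary data.

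## I. Introduction

### A. Background

A storage cannot charge and discharge at once, and enforcing this makes OPF non-convex. Wang, Wu, Lin, Xu and Li [1] drop the constraint and add $\sigma$ times the storage losses to the objective. Their Condition C2 excludes SCD when the LMPs at the storage buses exceed a threshold. The threshold falls as $\sigma$ rises. They therefore propose to raise $\sigma$ whenever C2 fails, and state that a large enough $\sigma$ always satisfies it.

This reasoning holds the LMPs fixed, although they are multipliers of the penalized problem. We ask: *on which networks can the LMPs fall faster than the threshold, and how hard is it then to choose $\sigma$?*

### B. Previous research

The related work falls into four groups.

*i) Price conditions.* Condition C2 extends earlier LMP conditions such as [2]. For one storage facing given prices, [3] provides a priori conditions that allow negative prices, and [4] gives a necessary and sufficient condition. These results concern a fixed objective.

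*ii) Penalties.* Nazir, Racherla and Almassalkhi [5] prove exactness under an inequality between the coefficient and certain multipliers, and also suggest enlarging the coefficient. The strongest unconditional guarantee that we know is due to Han, Jiang, Dey and Xie [6]. When every bus can shed load and spill power at a fixed cost, they show that all coefficients above an explicit bound close the integrality gap. Their theorem does not cover smaller coefficients or systems without spillage.

*iii) Prices and topology.* Loop flows cause counterintuitive LMPs [7], while trees behave better [8]. Our positive result uses Topkis's lattice argument [9]. Related monotonicity results for flow equilibria appear in [10].

*iv) Parametric programs.* Exponentially long solution paths go back to Klee and Minty [11] and occur in regularization [12]. Disser and Skutella [13] showed that such paths can encode NP-hard problems. We borrow that idea and the standard device of iterated tent maps. The new task is to produce this behavior with two storages on an arbitrary fixed network.

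### C. Contributions

1) If the storage buses are joined by bridges, the coefficients satisfying C2 form a half-line or the empty set. On a radial network with a common threshold, it suffices to test one coefficient, which is read off from the offers.

2) For every other network and pair of sites, the set of exact coefficients can reproduce the truth table of any CNF formula. This yields penalty-induced SCD, exponentially many changes of status, and NP-hardness.

3) A three-bus, two-period case with positive offers is exact at $\sigma=0$ and inexact for every $\sigma>16$. The large-penalty claim of [1] therefore fails even when the original problem is feasible.

Section II gives the model, Section III the results, and Section IV worked cases. Section V concludes, and the appendices contain the longer proofs.

## II. Mathematical Model Formulation

We use the economic dispatch model of [1] without reserves, ramp limits or self-discharge. The network $G$ is a connected simple graph with rational susceptances $\beta_{ij}>0$. The periods $t=1,\dots,T$ have unit length. Storage $n$, at bus $j(n)$, charges $c_{n,t}$ and discharges $d_{n,t}$. Its efficiencies $\eta_n^{\rm ch},\eta_n^{\rm dc}$ lie in $(0,1)$, and $\eta_n=\eta_n^{\rm ch}\eta_n^{\rm dc}$.

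### A. Objective function

With convex costs $C_{g,t}:\mathbb R\to\mathbb R$, fees $a^{\rm ch}_{n,t},a^{\rm dc}_{n,t}$ and a coefficient $\sigma\ge0$, we minimize

$$\sum_{g,t}C_{g,t}(p_{g,t})+\sum_{n,t}\left(a^{\rm ch}_{n,t}c_{n,t}+a^{\rm dc}_{n,t}d_{n,t}\right)+\sigma\,\mathrm{Loss},\tag{1}$$

$$\mathrm{Loss}=\sum_{n,t}\left[(1-\eta_n^{\rm ch})c_{n,t}+(1/\eta_n^{\rm dc}-1)d_{n,t}\right].\tag{2}$$

### B. Operational constraints

With loads $D_{j,t}$, angles $\phi_{j,t}$ and LMPs $\lambda_{j,t}$, the constraints are

$$\sum_{g\text{ at }j}p_{g,t}=D_{j,t}+\sum_{n\text{ at }j}(c_{n,t}-d_{n,t})+\sum_{i\sim j}f_{ji,t},\qquad(\lambda_{j,t})\tag{3}$$

$$f_{ij,t}=\beta_{ij}(\phi_{i,t}-\phi_{j,t}),\qquad |f_{ij,t}|\le\bar f_{ij},\qquad \underline P_{g,t}\le p_{g,t}\le\overline P_{g,t},\tag{4}$$

$$c_{n,t},d_{n,t}\ge0,\qquad c_{n,t}/P_n^{\rm ch}+d_{n,t}/P_n^{\rm dc}\le1,\tag{5}$$

$$E_{n,t}=E_{n,t-1}+\eta_n^{\rm ch}c_{n,t}-d_{n,t}/\eta_n^{\rm dc},\qquad \underline E_n\le E_{n,t}\le\overline E_n,\qquad E_{n,T}=E_{n,0}.\tag{6}$$

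The initial levels $E_{n,0}$ are given. Problem (1)–(6) is the *relaxed model*, and we assume it is feasible. The *original model* also requires $c_{n,t}d_{n,t}=0$.

In this notation, Condition C2 of [1] reads

$$\lambda_{j(n),t}+\sigma>\theta_{n,t}:=-\frac{a^{\rm ch}_{n,t}+\eta_na^{\rm dc}_{n,t}}{1-\eta_n}\qquad\text{for all }n,t.\tag{7}$$

A coefficient $\sigma$ is **certified** if some LMP vector of the relaxed model satisfies (7). It is **inexact** if every optimal solution of the relaxed model has SCD, and **exact** otherwise.

At a certified coefficient, no optimal solution has SCD. Indeed, lowering $(c_{n,t},d_{n,t})$ by $(\epsilon,\eta_n\epsilon)$ would preserve (5)–(6) and lower the Lagrangian by $\epsilon(1-\eta_n)(\lambda_{j(n),t}+\sigma-\theta_{n,t})>0$.

## III. Exactness as a Function of the Penalty Coefficient

### A. Sites at which raising the penalty is safe

**Lemma 1**: *The penalty is a uniform tax on generation. The relaxed model has the same optimal solutions as the unpenalized model with costs $C_{g,t}(p)+\sigma p$, and the LMPs of the latter are $\mu=\lambda+\sigma$.*

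*Proof*: Summing (6) gives $\mathrm{Loss}=\sum(c_{n,t}-d_{n,t})$. By (3), this is total generation minus total load. The two objectives thus differ by a constant plus $\sigma$ times the residuals of these equations, which shifts the multipliers of (3) by $\sigma$. ∎

We call $\mu$ the *taxed prices*, so that C2 becomes $\mu_{j(n),t}>\theta_{n,t}$. A *bridge* is a line that lies on no cycle. A set of buses is **bridge-connected** if any two of them are joined by a path of bridges. Examples are a single bus of any network and any set of buses of a radial network.

**Theorem 1**: *Let the storage buses be bridge-connected.*

*(a) If $\sigma$ is certified, then so is every $\sigma'\ge\sigma$.*

*(b) Suppose that $G$ is radial, the fees are constant in time, and all $\theta_{n,t}$ equal one number $\theta$. Let $\underline b$ bound all marginal generation costs from below on the operating ranges. Then either every coefficient $\sigma>\theta-\underline b$ is certified, or no coefficient is.*

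*(c) For linear costs and rational data, one can decide in polynomial time whether a certified coefficient exists, and compute the infimum of such coefficients.*

*Proof*: See Appendix A. ∎

*Remark 1*: The bound in (b) is sharp. On a single bus with a generator of marginal cost $\underline b$ that stays strictly within its limits, $\lambda=\underline b$. There (7) holds exactly when $\sigma>\theta-\underline b$.

### B. All other sites

**Lemma 2**: *If two buses are not joined by a path of bridges, then for some line and some reference bus their shift factors have strictly opposite signs.*

*Proof*: See Appendix B. ∎

Consumption at one of these buses relieves the congestion caused by consumption at the other. Burning energy in one storage can then save a larger loss in the other, so a loss penalty may reward SCD. The next theorem shows that this effect can follow an arbitrary pattern in $\sigma$.

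**Theorem 2**: *Fix $G$, two buses not joined by a path of bridges, and rational efficiencies. Let $\Gamma$ be a CNF formula with $k$ variables and $M$ clauses. In polynomial time one can construct an instance with $T=O(k(M+1))$ whose original model is feasible. It has two identical storages without fees at these buses, one generator with positive linear offers, nonnegative loads, and only one line whose limit can bind.*

*For this instance, $[0,1]$ is the union of closed intervals $I_\alpha$, $\alpha\in\{0,1\}^k$, with positive lengths and disjoint interiors, such that:*

*(a) if $\alpha$ satisfies $\Gamma$, every $\sigma$ in the middle half of $I_\alpha$ is certified;*

*(b) if $\alpha$ violates $\Gamma$, every $\sigma\in I_\alpha$ is inexact;*

*(c) every $\sigma>1$ is inexact, and if $M=0$, every $\sigma<1$ is certified.*

*The inexactness claims remain true if one designated storage is given its own arbitrary coefficient.*

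*Proof*: See Appendices C and D. ∎

**Corollary 1** (dichotomy): *Fix $G$ and a set $\mathcal S$ of permitted storage buses. Raising the penalty preserves certification in every instance if and only if $\mathcal S$ is bridge-connected. If it is not, then among instances with a feasible original model:*

*i) there is one in which $\sigma=0$ is certified and all large coefficients are inexact;*

*ii) the coefficient can pass between certified and inexact values $2^{\Omega(T)}$ times as it grows;*

*iii) it is NP-hard to distinguish "some coefficient is certified" from "every coefficient is inexact".*

*Proof*: Sufficiency is Theorem 1(a). Taking $M=0$ in Theorem 2 gives i), and hence necessity. For ii), take the single clause $\alpha_k=1$. By the construction in Appendix D, two intervals that differ only in $\alpha_k$ are adjacent. Each of these $2^{k-1}$ pairs contains certified and inexact coefficients, while $T=O(k)$. The two cases in iii) are those of a satisfiable and an unsatisfiable $\Gamma$. ∎

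*Remark 2*: In these instances the SCD-free dispatches form an explicit polytope (Appendix C). The original model is thus a linear program, while tuning the penalty that was meant to simplify it is NP-hard. The offers grow exponentially in $k$, so we do not claim strong NP-hardness.

### C. Applicability to other settings

*1) Other linear penalties.* By (6), $\sum_td_{n,t}=\eta_n\sum_tc_{n,t}$. Every time-invariant linear penalty on a storage's powers, including the forms used in [5] and [6], is therefore a multiple of its loss. By the last sentence of Theorem 2, the hardness covers all such nonnegative penalties, even when they are tuned separately for each storage.

*2) Richer models.* The negative results hold in any model containing ours as a special case, including the full economic dispatch model of [1]. Theorem 1(a) fails under ramp limits, as Section IV-D shows. We make no positive claim for AC power flow.

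*3) Systems that can operate without storage.* If idling all storages is feasible, every sufficiently large $\sigma$ is certified on any network. To see this, take the LMPs $\lambda^0$ of the system without storage and put $\mu=\lambda^0+\sigma$. For large $\sigma$, (7) holds, $\mu+a^{\rm ch}\ge\eta^{\rm ch}\sigma$ and $\mu-a^{\rm dc}\le\sigma/\eta^{\rm dc}$. Every storage schedule then costs at least $\sigma\sum_t(\eta^{\rm ch}c_t-d_t/\eta^{\rm dc})=0$, so idling is optimal. In this case the claim of [1] holds, because the penalty eventually switches the storages off.

## IV. Numerical Tests

All values below are obtained in closed form. Prices are in \$/MWh, and all one-way efficiencies are 0.9, so $\eta=0.81$.

### A. Choosing the coefficient in practice

For bridge-connected sites, bisection on $\sigma$ is valid, and under Theorem 1(b) one trial suffices. For example, fees of 15 for both charging and discharging give $\theta\approx-142.9$. On a radial network with no offer below $-120$, the value $\sigma=0$ is then certified if any value is. At other sites, C2 must be rechecked after every change of $\sigma$, including an increase.

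### B. A penalty that creates SCD

Consider a triangle whose lines 12, 13 and 23 have reactances 1, 9 and 10. Bus 1 has an ample generator with offers 20 and 24 in two periods. Bus 2 has loads of 50 and 108.1 MW. Storages A and B, at buses 2 and 3, are rated 20 MW and 18 MWh. They have no fees and start and end empty.

Only line 23 is limited, to 5 MW. For net withdrawals $W_2,W_3$, the flow from bus 3 to bus 2 is $(W_2-9W_3)/20$, so period 2 needs relief. We measure costs relative to serving the load directly at the offers.

- Without SCD, B cannot consume in period 2, and cycling either storage is unprofitable. The best dispatch charges 10 MW into A and returns 8.1 MW, at cost $5.6+1.9\sigma$.
- With SCD, B can burn 0.9 MW in period 2, at cost $21.6+0.9\sigma$.

Hence every $\sigma>16$ is inexact. For $\sigma<16$, the first dispatch is supported by the taxed price $20+\sigma$ at all buses in period 1, and in period 2 by

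$$\mu_{1,2}=24+\sigma,\qquad \mu_{2,2}=\frac{20+\sigma}{0.81},\qquad \mu_{3,2}=10\mu_{1,2}-9\mu_{2,2}=\frac{10}{9}(16-\sigma).$$

All these prices are positive, so every $\sigma<16$ is certified. Table I includes the two coefficients, 3 and 30, compared in [1].

TABLE I. THE THREE-BUS CASE

| $\sigma$ | 0 | 3 | 16 | 30 |
|---|---|---|---|---|
| Best cost without SCD | 5.6 | 11.3 | 36.0 | 62.6 |
| Cost of burning 0.9 MW | 21.6 | 24.3 | 36.0 | 48.6 |
| LMP at bus 3, period 2 | 17.78 | 11.44 | −16 | −30 |
| Threshold of C2 | 0 | −3 | −16 | −30 |
| Status | certified | certified | tie | inexact |

### C. The same case with backup generation

Add an ample generator with offer 34 at bus 2, so that the storages may idle. It provides the relief at cost 81. Coefficients below 16 stay certified. Those in $(16,66)$ are inexact, since there $21.6+0.9\sigma<\min\{5.6+1.9\sigma,\,81\}$. Those above 66 are certified, with both storages idle, $\lambda_{2,2}=34$ and $\lambda_{3,2}=-66$. Backup capacity therefore does not restore monotonicity.

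### D. A ramp limit on a single bus

Take one ample storage without fees that starts and ends empty. The load is 1 in periods 1–7 and 0 in period 8. One ample unit offers 20 and is available only in period 1. Another offers 25 and must hold a constant output $p\in[0,1]$.

Any $p>0$ forces SCD in period 8. Relative to the best SCD-free dispatch, it changes the cost by

$$p\left[8(25+\sigma)-(1+6/0.81)(20+\sigma)\right]=p\,(860-11\sigma)/27.$$

So every $\sigma>860/11$ is inexact. Every $\sigma<860/11$ is certified by $\mu_1=20+\sigma$, $\mu_2=\dots=\mu_7=\mu_1/0.81$ and a small $\mu_8>0$.

## V. Conclusion

Because the loss penalty is a tax on generation, it moves the LMPs as well as the threshold of C2. In the model (1)–(6), raising it is safe for all data exactly when the storage buses are bridge-connected. Otherwise the penalty can create SCD, and finding a coefficient that avoids SCD is NP-hard already with two storages. Whether the positive result extends to radial AC networks remains open.

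## Appendix A: Proof for Theorem 1

We use the taxed model of Lemma 1. Its objective is finite and convex, and its constraints are polyhedral. Hence multipliers exist, and the optimal solutions of a partial Lagrangian dual are exactly the restrictions of full multiplier vectors.

**The dual function.** Let $\mathcal T$ be the maximal tree of bridges containing the storage buses. Deleting its lines leaves one component for each bus $j$ of $\mathcal T$. Let $K_{j,t}(y)$ be the least untaxed generation cost at which this component serves its loads and delivers net power $y$ at $j$. This function is convex with a compact domain, so its conjugate $K^*_{j,t}$ is finite and convex.

The angle equations do not restrict flows on bridges. Dualize the balance equations on $\mathcal T$ with multipliers $\mu$, and the storage dynamics with multipliers $v$. The optimal pairs $z=(\mu,v)$ are the minimizers of

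$$\Phi_\sigma(z)=\sum_{j,t}K^*_{j,t}(\mu_{j,t}-\sigma)+\Psi(z),$$

where

$$\Psi=\sum_{ij\in\mathcal T,\,t}\bar f_{ij}|\mu_{i,t}-\mu_{j,t}|+\sum_{n,t}\psi_{n,t}(\mu_{j(n),t},v_{n,t})+\sum_n\Big[E_{n,0}(v_{n,1}-v_{n,T})+\sum_{t<T}\max_{\underline E_n\le E\le\overline E_n}E(v_{n,t+1}-v_{n,t})\Big]$$

and, with indices omitted,

$$\psi(\mu,v)=\max\left\{P^{\rm ch}(\eta^{\rm ch}v-\mu-a^{\rm ch}),\ 0,\ P^{\rm dc}(\mu-v/\eta^{\rm dc}-a^{\rm dc})\right\}.$$

**Submodularity.** Functions of one variable and convex functions of a difference are submodular, so only $\psi$ needs an argument. Call its affine pieces $\psi^1,\psi^2,\psi^3$ in the order written. Their $\mu$-coefficients increase and their $v$-coefficients decrease.

Let $\mu\le\mu'$ and $v\le v'$. Let $\psi^i$ be active at $(\mu,v)$ and $\psi^l$ at $(\mu',v')$. Then $\psi^i(\mu,v)+\psi^l(\mu',v')$ is at most $\psi^i(\mu',v)+\psi^l(\mu,v')$ if $i\ge l$, and at most $\psi^i(\mu,v')+\psi^l(\mu',v)$ if $i<l$. So $\psi$ is submodular, and hence so is $\Phi_\sigma$.

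**Comparison** (after [9]). Let $z^1,z^2$ minimize $\Phi^1,\Phi^2$. Suppose that $\Phi^2$ is submodular and $\Phi^1-\Phi^2$ is nondecreasing. Then

$$\Phi^2(z^1\vee z^2)-\Phi^2(z^2)\le\Phi^2(z^1)-\Phi^2(z^1\wedge z^2)\le\Phi^1(z^1)-\Phi^1(z^1\wedge z^2)\le0.\tag{8}$$

Thus $\Phi^2$ has a minimizer that is componentwise at least $z^1$.

**Part (a).** By convexity of $K^*_{j,t}$, the difference $\Phi_\sigma-\Phi_{\sigma'}$ is nondecreasing. By (8), every taxed price vector at $\sigma$ is dominated on $\mathcal T$ by one at $\sigma'$.

**Part (b).** Now $\mathcal T=G$. Let $\Delta=\sigma-\theta+\underline b>0$, and let $\sigma'$ be certified. By (a), we may assume $\sigma'>\sigma$. Change coordinates to

$$\tilde\mu=\mu-\theta,\qquad \tilde v_{n,t}=v_{n,t}-(\theta+a_n^{\rm ch})/\eta_n^{\rm ch}.$$

By the definition of $\theta$, the constant terms of $\psi$ vanish, so $\Psi$ is positively homogeneous in these coordinates.

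Let $z'$ minimize $\Phi_{\sigma'}$, with $\tilde\mu'>0$ at the storage buses, and put $\epsilon=\Delta/(\Delta+\sigma'-\sigma)$. Then $\epsilon z'$ minimizes $\Phi^1(z)=\epsilon\Phi_{\sigma'}(z/\epsilon)$. The difference $\Phi^1-\Phi_\sigma$ is a sum of functions of one variable, with right derivatives

$$Y(\tilde\mu/\epsilon+\theta-\sigma')-Y(\tilde\mu+\theta-\sigma).\tag{9}$$

Here $Y$, the right derivative of $K^*_{j,t}$, is nondecreasing and takes its least value throughout $(-\infty,\underline b)$.

If $\tilde\mu<\Delta$, the second argument in (9) lies below $\underline b$. If $\tilde\mu\ge\Delta$, the first argument is at least the second. So (9) is nonnegative. By (8), $\Phi_\sigma$ has a minimizer with $\tilde\mu\ge\epsilon\tilde\mu'>0$ at the storage buses.

**Part (c).** For a given rational $\sigma$, certification is a linear programming test on the optimal dual solutions. For each complementary slackness pattern, the optimality conditions and (7) form a linear system of polynomial size in $\sigma$ and the primal and dual variables.

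If certified coefficients exist, their infimum is therefore rational, with bit length at most a known polynomial $\nu$ [14, Ch. 10]. By (a), they exist exactly when $2^\nu+1$ is certified. Bisection followed by continued-fraction rounding [14, Ch. 6] then finds the infimum. ∎

## Appendix B: Proof for Lemma 2

A path between the two buses contains a line of a 2-connected block $\mathcal K$. It enters and leaves $\mathcal K$ at distinct buses $j_1,j_2$. For flows within $\mathcal K$, injections at the two given buses act as injections at $j_1,j_2$. We may thus work in $\mathcal K$.

When power is sent from one bus of $\mathcal K$ to another, the source has the strictly largest angle. Indeed, the angle of the sink is below a weighted average of its neighbors' angles, and every bus other than the source and sink has an angle equal to such an average. A maximum away from the source would spread to the sink along a path avoiding the source, which is impossible.

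Let $w\ne j_2$ be a neighbor of $j_1$ in $\mathcal K$. A transfer from $w$ to $j_2$ flows into $j_1$ on the line $wj_1$, so it flows out of $j_1$ on some line $\ell$. A transfer from $j_1$ to $w$ flows out of $j_1$ on every line of $\mathcal K$ at $j_1$, including $\ell$. With reference $w$, the shift factor of $\ell$ is thus positive at $j_1$ and negative at $j_2$. ∎

## Appendix C: Computing with Two Storages

### A. Constraints available in one period

Call the storages A and B. Each has $P^{\rm ch}=1$, $P^{\rm dc}=\eta$, $\overline E=\eta^{\rm ch}$ and $\underline E=E_0=0$. Its *level* $y=E/\eta^{\rm ch}\in[0,1]$ changes by $c-d/\eta$ per period. Its net withdrawal is $x=c-d\in[-\eta,1]$.

Place the generator and a load of 2 at the bus $w$ of Lemma 2. The generator limits can then impose any bounds within $[-2,2]$ on $x_A+x_B$ in each period.

Name the storages and orient $\ell$ so that their shift factors are $rh$ and $-h$, with $h>0$ and $r\ge1$. With loads $D_A,D_B\ge0$ at their buses, the flow on $\ell$ is $h(x_B-rx_A+D_B-rD_A)$. Give $\ell$ the capacity $2h(1+r)$, and make all other capacities too large to bind.

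Since $|x_B-rx_A|\le1+r$, the loads can impose any one-sided bound in this range on $x_B-rx_A$, or no bound. When $x_A+x_B$ is fixed, this is a one-sided bound on either withdrawal. In particular, we can build two kinds of period.

- **Drain $i$**: $x_A+x_B=-\eta$ and $x_i\le-\eta$. Storage $i$ must go from full to empty.
- **Fill $i$**: $x_A+x_B=1$ and $x_i\ge1$. Storage $i$ must go from empty to full.

In both, the other storage has $x=0$.

### B. Segments

A *segment* consists of stages $s=0,\dots,N$, with $N$ even. In even stages A is the *receiver* and B the *sender*. In odd stages the roles are exchanged.

Each stage has one *trade period*, with offer $b_s$, followed by the periods listed in Table II. Offers not specified later equal 1. Put

$$\gamma_s=b_s+\sigma,\qquad \epsilon_s=\frac{1-\eta}{2}\Big(\frac{\eta}{2r}\Big)^s.$$

The last column of the table defines numbers $\mu_s$.

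TABLE II. THE STAGES

| Stage | Position | Constraint in the trade period | Following periods | $\mu_s$ |
|---|---|---|---|---|
| start | $s=0$ | none | drain B | $\gamma_0$ |
| pass | $0<s<N$ | $x_A+x_B=1$ | drain the sender | $\mu_{s-1}$ |
| relay | $s$ odd | $x_A+x_B=(1-\eta)/2$ | fill A, drain A | $\mu_{s-1}/\eta$ |
| fold | $s$ even, $0<s<N$ | $-q_s\le x_B-\frac12\le rq_s$, where $q_s=x_A-\frac12+\epsilon_s$ | drain B | $\min\{\mu_{s-1},\ \gamma_s-r(\mu_{s-1}-\gamma_s)\}$ |
| test | $s=N$ | as for a fold, but $q_N=x_A$ | drain B, fill A, drain A | as for a fold |

**Lemma 3**: *Let the horizon be a concatenation of segments. Then the original model is feasible, and:*

*(a) if $\mu_N<0$ in some segment, $\sigma$ is inexact, even if B is given a different coefficient;*

*(b) if all $\mu_s$ are positive in all segments, $\sigma$ is certified.*

*Proof*: **Step 1: dispatches without SCD.** Consider such a dispatch of a segment, with both storages initially empty. For $s<N$, the receiver begins stage $s$ empty. It charges to some level $\frac12+u_s$ and keeps that level until the next trade period.

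There it is the sender. In a pass, fold or test it must become full, so it withdraws $\frac12-u_s$. In a relay it must become empty, so it withdraws $-\eta(\frac12+u_s)$. In the start stage, B charges 1. The constraints of Table II thus become

$$u_s=u_{s-1}\ \ (\text{pass}),\qquad u_s=\eta u_{s-1}\ \ (\text{relay}),\qquad -rq_s\le u_{s-1}\le q_s\ \ (\text{fold, test}),\tag{10}$$

with $q_s=u_s+\epsilon_s$ in a fold. In the test, A starts empty and must still be empty when its fill begins, so $q_N=0$. Both storages end the segment empty.

Conversely, every solution of (10) with $|u_s|\le\frac12$ and $0\le q_N\le\epsilon_N$ defines a relaxed dispatch, which we call *regular*. In its test, A absorbs $q_N$ through $c=q_N/(1-\eta)$ and $d=\eta c$. This keeps A empty and satisfies (5). The SCD-free dispatches are exactly the regular ones with $q_N=0$.

**Step 2: cost.** Up to a constant, the taxed cost of a regular dispatch is $\mu_0u_0+\sum\gamma_s(q_s-u_{s-1})$, summed over the folds and the test. For these stages put

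$$e_s=(\mu_{s-1}-\gamma_s)u_{s-1}-(\mu_s-\gamma_s)q_s=\begin{cases}(\gamma_s-\mu_{s-1})(q_s-u_{s-1}),&\mu_{s-1}\le\gamma_s,\\(\mu_{s-1}-\gamma_s)(u_{s-1}+rq_s),&\mu_{s-1}>\gamma_s.\end{cases}\tag{11}$$

By (10), $e_s\ge0$. Passes and relays satisfy $\mu_su_s=\mu_{s-1}u_{s-1}$. The cost therefore telescopes to

$$\text{constant}+\mu_Nq_N+\sum e_s.\tag{12}$$

For $q\in[0,\epsilon_N]$, define a dispatch $X(q)$ backwards from $q_N=q$. In a pass or relay, solve (10) for $u_{s-1}$. In a fold or test, take $u_{s-1}=q_s$ if $\mu_{s-1}\le\gamma_s$, and $u_{s-1}=-rq_s$ otherwise.

Backward induction gives $0\le q_s\le2\epsilon_s$ and $|u_{s-1}|\le2r\epsilon_s/\eta=\epsilon_{s-1}$. So $X(q)$ is regular, and all its $e_s$ vanish. In particular, using $X(0)$ in every segment shows that the original model is feasible.

**Step 3: part (a).** Take any SCD-free dispatch of the horizon, and replace it by $X(\epsilon_N)$ on a segment with $\mu_N<0$. By (12), the cost strictly falls. In every regular dispatch, the loss of B is $1-\eta$ times its number of drains. The coefficient of B therefore does not affect this comparison.

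**Step 4: part (b).** Use $X(0)$ in every segment. Let $v_->0$ and $v_+$ be the least and greatest of all the $\mu_s$. Assign each storage a value $v$ in each period as follows.

- The receiver of stage $s$ has $v=\mu_s$ from that trade period until its next fill or drain begins. In the trade period of a start, B also has $v=\mu_0$.
- A storage being filled has $v=v_-$.
- A storage being drained has $v=v_+$, and keeps this value until its next trade period begins.

Set its price to $\pi=v/\eta$ when it is drained or is the sender in the trade period of a relay. Set $\pi=v$ otherwise.

*Each storage minimizes its cost at these prices.* Since $v\le\pi\le v/\eta$, every schedule obeying (5)–(6) satisfies

$$\sum_t\pi_t(c_t-d_t)\ge\sum_tv_t(y_t-y_{t-1})=\sum_{t<T}(v_t-v_{t+1})y_t.$$

Our schedule attains equality. It also minimizes the last sum over $0\le y_t\le1$, because $v$ rises only when the storage is full and falls only when it is empty.

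*The network minimizes its cost in each period.* Let $\gamma$ be the taxed offer. We need our withdrawals to minimize $(\gamma-\pi_A)x_A+(\gamma-\pi_B)x_B$ under the generator and line constraints.

- In the trade period of a start, both coefficients vanish.
- In the trade period of a pass or relay, $\pi_A=\pi_B$ and $x_A+x_B$ is fixed.
- In a drain, the sum is fixed, the drained storage has the higher price, and its withdrawal is at its upper bound.
- In a fill, the sum is fixed, the filled storage has a price no higher than the other, and its withdrawal is at its lower bound.
- In the trade period of a fold or test, write $u_{s-1}=\frac12-x_B$. The objective is then $e_s$ plus a constant. By (11), $e_s\ge0$ under the constraints of the period, and our dispatch has $e_s=0$.

By linear programming duality in each period, $\pi_A,\pi_B$ extend to nodal multipliers at all buses. The dispatch and these multipliers satisfy the optimality conditions of the taxed model. Since $\pi>0$ and the fees are zero, (7) holds. ∎

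## Appendix D: Proof for Theorem 2

We may assume that no clause mentions a variable twice. Let $m$ be the least integer with $S:=\eta^{-m}-1>8(1+r)^k$, so that $m=O(k)$. Put

$$Z=(2r)^{k+1}S,\qquad H_1=(3rk+2)Z,\qquad b_0=H_1/(S+1).$$

The horizon consists of one cut-off segment and one segment for each clause. Passes are inserted wherever the parities in Table II require them. They do not change $\mu$.

Every segment begins with a start at offer $b_0$, followed by $m$ relays. At that point

$$\mu=(S+1)(b_0+\sigma)=\sigma+H_1+S\sigma.\tag{13}$$

### A. The cut-off segment

Follow (13) by a test with the positive offer $r(S+1)(b_0+1)/(1+r)-1$. This gives

$$\mu_N=\min\{\mu_{N-1},\ (rS-1)(1-\sigma)\}.$$

All earlier $\mu_s$ are positive, and $\mu_N$ has the sign of $1-\sigma$. Lemma 3 now gives part (c).

### B. The intervals

Put $L_1=S$ and $L_{j+1}=rL_j/(1+r)$. Define

$$\tau_j^0(z)=z,\qquad \tau_j^1(z)=r(L_j-z),\qquad \tau_j=\min\{\tau_j^0,\tau_j^1\}.$$

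The tent map $\tau_j$ equals $\tau_j^0$ on $[0,L_{j+1}]$ and $\tau_j^1$ on $[L_{j+1},L_j]$. It maps each of these two intervals onto $[0,L_{j+1}]$.

Let $\zeta_1=S\sigma$ and $\zeta_{j+1}=\tau_j(\zeta_j)$. Let $I_\alpha$ be the set of $\sigma\in[0,1]$ with $\zeta_{j+1}=\tau_j^{\alpha_j}(\zeta_j)$ for all $j\le k$. Each new bit splits an interval into two adjacent ones, so the $I_\alpha$ cover $[0,1]$ and have disjoint interiors.

The map $\sigma\mapsto\zeta_{k+1}$ sends $I_\alpha$ affinely onto $[0,L_{k+1}]$, with slope at most $Sr^k$ in absolute value. Hence $I_\alpha$ has length at least $(1+r)^{-k}$.

### C. The segment of a clause

If variable $j$ occurs in the clause, let $g_j=\tau_j^a$, where $a$ is the value that makes its literal false. Otherwise, and for $j=k+1$, let $g_j=\tau_j$. Put $z_1=S\sigma$ and $z_{j+1}=g_j(z_j)$. For $\sigma\in[0,1]$, induction gives $|z_j|\le(2r)^{j-1}S\le Z$ for all $j\le k+2$.

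We use $k+1$ folds to maintain the form $\mu=\sigma+H_j+z_j$, which holds initially by (13). Substitution in Table II shows that:

- the offer $H_j+L_{j+1}$ applies $\tau_j$, with $H_{j+1}=H_j$;
- the offer $H_j+Z$ applies $\tau_j^0$, with $H_{j+1}=H_j$;
- the offer $H_j-Z$ applies $\tau_j^1$, with $H_{j+1}=H_j-(1+r)Z-rL_j\ge H_j-3rZ$.

The third case occurs at most $k$ times, so every $H_j\ge2Z$. All these offers and all $\mu_s$ so far are therefore positive. End the segment with a test at the positive offer $(rH_{k+2}-2)/(1+r)$. Then

$$\mu_N=\min\{\mu_{N-1},\ \sigma-2-rz_{k+2}\}.\tag{14}$$

**Part (b).** Let $\sigma\in I_\alpha$, and consider a clause that $\alpha$ violates. In its segment $z_j=\zeta_j$ for all $j$, so $z_{k+2}\ge0$. By (14), $\mu_N<0$, and Lemma 3(a) applies.

**Part (a).** Let $\alpha$ satisfy $\Gamma$, and let $\sigma$ lie in the middle half of $I_\alpha$. Fix a clause, and let $j$ be its first variable whose literal is true under $\alpha$. Then $z_j=\zeta_j$ and $g_j=\tau_j^{1-\alpha_j}$.

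On $I_\alpha$, the function $\zeta_j$ is affine in $\sigma$, has slope at least $S$ in absolute value, and stays on one side of $L_{j+1}$. Hence

$$|\zeta_j-L_{j+1}|\ge S(1+r)^{-k}/4>2.$$

Applying the opposite branch gives $z_{j+1}>L_{j+1}+2$.

Since $r\ge1$, each of $\tau_i^0,\tau_i^1,\tau_i$ sends a point at distance more than 2 from $[0,L_i]$ to a point at distance more than 2 from $[0,L_{i+1}]$. Moreover, $\tau_i$ sends it below $-2$. As $g_{k+1}=\tau_{k+1}$, we obtain $z_{k+2}<-2$, and (14) gives $\mu_N>0$.

This holds for every clause. Since $\sigma<1$, the cut-off segment also has $\mu_N>0$. By Lemma 3(b), $\sigma$ is certified.

Each segment has $O(k)$ periods, and all data are rationals of polynomial bit length, so the construction takes polynomial time. Feasibility of the original model and the claim about a separate coefficient, for storage B, follow from Lemma 3. ∎
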